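# Are Post-hoc Concepts Identifiable in Superposition and under Inexact Mechanisms?

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc concept discovery searches the embedding space of a trained encoder for the factors behind the data. Leemann et al. (2023) proved that encoder gradients identify these factors even when they are dependent. Their guarantee needs one concept per embedding dimension, exactly orthogonal mechanisms and an exactly faithful encoder. We relax all three requirements in one theorem. The number of concepts may exceed the dimension by any amount, as long as those active in any two gradient measurements have linearly independent directions. The remaining violations are summarized by a level $\varepsilon$, and each concept receives an explicit gap $\delta$. For moderate levels, the recovery error is of order $\varepsilon/\delta$. The constants are absolute, and a matching lower bound holds on every instance. We deduce necessary and sufficient conditions for exact identifiability, which can persist under violations of any finite size. Finally, we give an algorithm that finds the number of concepts, attains the optimal rate with polynomially many semidefinite programs, and certifies the error of each output.

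## 1 Introduction

A vision model summarizes an image by an embedding vector, and conceptual explanations describe this vector through directions with a human meaning (Kim et al., 2018). Suppose that a bird classifier confuses two species, and we ask whether the *wing* or the *wing bar* is responsible. The answer is reliable only if the two concepts are kept apart. This is difficult: a wing bar never appears without a wing, both affect the same pixels, and the model may track more features than it has dimensions. The last phenomenon is called *superposition* (Elhage et al., 2022).

Leemann et al. (2023) formalized reliability as identifiability. In their setting, components $z$ generate an image $g(z)$, and the encoder returns $f(g(z))=Dz$ with an invertible square matrix $D$. The encoder is *faithful*, meaning in addition that its Jacobian vanishes on directions normal to the data. Their Theorems 3.3 and 3.4 recover $D$ up to permutation and scale in two cases. Under disjoint mechanisms (DMA), the columns of $J_g$ have disjoint supports. Under independent mechanisms (IMA), they are orthogonal, and two images have non-equal magnitude ratios (NEMR). The authors point out that such conditions rarely hold exactly, and they examine violations empirically.

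We determine what remains identifiable when $D$ is wide and the conditions fail. Two observations drive the analysis. First, the ranges of the encoder's Jacobians can be glued together into a larger space that is free of superposition. Second, the difficulty of recovering a concept in this space is governed by one number, which measures how its gradient magnitude varies relative to the others.

Our contributions are as follows. **(1)** We show that gradients determine the number of superposed concepts and the linear span of their scores. **(2)** We prove matching upper and lower error bounds for each concept. Their constants depend neither on the dimensions nor on the conditioning of $D$. **(3)** We characterize exact identifiability, with the DMA and IMA theorems as special cases. **(4)** We give an algorithm that attains the optimal rate and reports error certificates.

## 2 Related Work

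**Identifiability from mechanisms.** IMA is due to Gresele et al. (2021). Buchholz et al. (2022) prove local identifiability, and Simon et al. (2026) study exact orthogonality combined with statistical independence. Brady et al. (2023) and Matthes et al. (2025) identify nonlinear representations from exact structural conditions such as disjointness. Approximate conditions are treated by Buchholz and Schölkopf (2024) for near-isometries with independent sources, and by Timilsina et al. (2026) for a content–style split. These works learn a representation with at least as many dimensions as there are factors. Our encoder is given and may be much narrower.

**Sparse and overcomplete models.** Sparse codes determine their dictionary under conditions on the supports (Aharon et al., 2006). The closest result is that of Garfinkle and Hillar (2019), whose linear independence condition on unions of two supports we adopt. They tolerate additive noise. However, they require each index to be the intersection of the supports containing it, and their sample bound is combinatorial. The first requirement excludes nested concepts, for which sparse autoencoders are known to fail (Chanin et al., 2024). Our results cover nested concepts and even concepts that always occur together. Tensor methods need no sparsity, but their guarantees allow only quadratically many sources in the dimension (De Lathauwer and Castaing, 2008).

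**Joint diagonalization.** For square $D$, the IMA criterion is a joint diagonalization problem, and its exact uniqueness condition is classical (see Afsari, 2008). Afsari also gives a first-order sensitivity analysis. Cai and Li (2017) bound the effect of additive Frobenius-norm perturbations through a modulus of uniqueness. He and Kressner (2024) give a randomized algorithm with first-order, dimension-dependent residual bounds. Our gap is a reweighted, relative, per-concept version of the modulus of uniqueness. It yields bounds that are sharp on each instance, and it applies to wide $D$, where in general no diagonalizing matrix exists.

## 3 Analysis

We first describe the setting, then undo superposition, and then quantify the ambiguity that remains. Table 1 compares the guarantees. Proofs are given in App. B.

| Result | Concepts $K$, dimension $n$ | Level | Condition | Error |
|---|---|---|---|---|
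| Leemann et al. (IMA) | $K=n$ | $0$ | NEMR | $0$ |
| Corollary 3.1(a) | any $K$ | $0$ | $\delta_i>0$ (necessary) | $0$ |
| Corollary 3.1(b) | any $K$ | any finite | $\delta_i=\infty$ (necessary) | $0$ |
| Theorem 3.2 | any $K$ | $\varepsilon=O(1)$ | $\delta_i\gtrsim\varepsilon$ (necessary) | $\Theta(\varepsilon/\delta_i)$ |

*Table 1: Identifiability guarantees. The last three rows refer to the models of Definition 3.2.*

### 3.1 Problem Formalization

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf 1_k$ for the $k$-th unit vector, and $\mathbb R^S$ for the vectors supported in $S$. For positive semidefinite matrices, $X\approx_\varepsilon Y$ means $e^{-\varepsilon}Y\preceq X\preceq e^{\varepsilon}Y$. This relation is symmetric, forces equal ranges, and is preserved by sums and congruences. Levels add along chains. All levels are finite.

An encoder $f:\mathbb R^L\to\mathbb R^n$ represents $K\ge2$ components along the columns $d_k$ of $D\in\mathbb R^{n\times K}$. Both $D$ and $K$ are unknown. A *probe* $t=(x,W)$ consists of an image $x$ and a nonnegative diagonal matrix $W$ of pixel weights. It yields
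$$\Sigma_t=J_f(x)\,W\,J_f(x)^\top .$$
We fix any set $\mathcal T$ of probes. The IMA criterion corresponds to $W=I$.

**Definition 3.1 (Explaining dictionary).** A matrix $D$ *explains the probes at level $\varepsilon$* if there are diagonal matrices $\Lambda_t=\operatorname{diag}(\lambda_{tk})\succeq0$ with
$$\Sigma_t\approx_\varepsilon D\Lambda_tD^\top\qquad\text{for all }t\in\mathcal T .$$
We call the $\lambda_{tk}$ *magnitudes* and $S_t=\{k:\lambda_{tk}>0\}$ the *active set*.

**Definition 3.2 (Model).** Such a pair $(D,(\Lambda_t))$ is a *model of level $\varepsilon$* if every component is active in some probe and, for all $t,t'$, the columns $d_k$ with $k\in S_t\cup S_{t'}$ are linearly independent.

Our standing assumption is that the ground truth is a model of level $\varepsilon$. Competing dictionaries only need to satisfy Definition 3.1. The independence condition is automatic for invertible $D$. For generic wide $D$, it holds whenever $|S_t|\le n/2$, however large $K$ is. A component can be inactive because it is absent from the image or because its gradient vanishes on the selected pixels.

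The level absorbs non-orthogonal mechanisms, nonlinear encoding and unfaithful gradients. Consider an image $x=g(z)$, where $z$ varies in an open subset of $\mathbb R^S$ and $J_g\in\mathbb R^{L\times|S|}$ has full column rank. Let $f\circ g=D_Sh$ near $z$, where $D_S$ holds the active columns and $J_h$ is invertible. Suppose that the range of $J_f(x)$ lies in that of $D_S$, which is no restriction when $|S|=n$. The chain rule then gives
$$J_f(x)=D_S\,(J_hJ_g^{+}+R_\perp),\qquad R_\perp J_g=0,$$
where $J_g^+$ is the pseudoinverse.

**Lemma 3.1 (Sources of violation).** *Suppose that, for positive diagonal matrices $\Lambda',\Lambda''$ and all vectors $w$,*
$$(J_g^\top J_g)^{-1}\approx_{\varepsilon_1}\Lambda',\qquad J_h\Lambda'J_h^\top\approx_{\varepsilon_2}\Lambda'',\qquad\|w^\top R_\perp\|\le\nu\|w^\top J_hJ_g^+\| .$$
*Then $D$ explains the probe $(x,I)$ at level $\varepsilon_1+\varepsilon_2+\frac12\log(1+\nu^2)$.*

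The IMA setting of Leemann et al. is the case $|S|=K=n$, $h=\mathrm{id}$ and $\varepsilon_1=\varepsilon_2=\nu=0$.

### 3.2 Identifiability via Unfolding

For $K>n$, no linear map reads all scores off the embedding. Piecewise linear maps can do so. Let $\mathcal V_t$ be the range of $\Sigma_t$, and put $\mathcal V=\bigcup_t\mathcal V_t$ and $\mathcal Y=\bigcup_t\mathbb R^{S_t}$. A *read-out* is a function $m:\mathcal V\to\mathbb R$ that is linear on every $\mathcal V_t$. This notion involves observable quantities only.

**Theorem 3.1 (Unfolding).** *The map $y\mapsto Dy$ is a bijection from $\mathcal Y$ to $\mathcal V$. Moreover:*

*(a) The read-outs are exactly the functions $Dy\mapsto u^\top y$ with $u\in\mathbb R^K$. They form a space of dimension $K$.*

*(b) Every dictionary $\tilde D$ that explains the probes at some level $\varepsilon'$, with magnitudes $\tilde\Lambda_t$, has at least $K$ columns. If it has exactly $K$, then $\tilde D=DB$ for an invertible $B$ with columns in $\mathcal Y$, and $B\tilde\Lambda_tB^\top\approx_{\varepsilon+\varepsilon'}\Lambda_t$ for all $t$.*

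We therefore call an explaining dictionary with $K$ columns *minimal*.

A *concept* is a read-out $m$ together with a direction $d\in\mathcal V$ such that $m(d)=1$. It has unique ground truth coordinates $(u,v)$, defined by $m(Dy)=u^\top y$ and $d=Dv$ with $v\in\mathcal Y$. Its error as an estimate of component $i$ is
$$\operatorname{err}_i=\left(\frac{\|u_{-i}\|^2}{u_i^2}+\frac{\|v_{-i}\|^2}{v_i^2}\right)^{1/2},$$
where $u_{-i}$ omits entry $i$. We set $\operatorname{err}_i=\infty$ if $u_iv_i=0$. The error measures the total leakage of all other components into the score and the direction. It vanishes exactly when both are correct up to scale.

The $k$-th concept of a minimal dictionary has coordinates $u=B^{-\top}\mathbf 1_k$ and $v=B\mathbf 1_k$. Its read-out expands a vector of $\mathcal V_t$ in the columns of $\tilde D$ active at $t$ and returns the $k$-th coefficient. For $K=n$, this is the $k$-th row of the usual post-hoc matrix $M=\tilde D^{-1}$.

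### 3.3 Identifiability via Magnitude Gaps

Let $\mathcal C$ be the set of finite nonnegative combinations $\Lambda=\operatorname{diag}(\lambda_k)$ of the $\Lambda_t$ in which all $\lambda_k$ are positive.

**Definition 3.3 (Magnitude gap).** The *gap* $\delta_i\in[0,\infty]$ of component $i$ is given by
$$\delta_i^2=\sup_\mu\ \min_{j\ne i}\ \operatorname{eig}_{\min}\begin{pmatrix}\mathbb E_\mu[\lambda_j/\lambda_i]&-1\\-1&\mathbb E_\mu[\lambda_i/\lambda_j]\end{pmatrix},\tag{1}$$
where $\mu$ ranges over finitely supported distributions on $\mathcal C$.

The matrix in (1) is positive semidefinite, and it is singular exactly when $\lambda_j/\lambda_i$ is constant under $\mu$. The gap thus quantifies NEMR. Gap and error both refer to the units chosen for the components. Our main theorem holds for every such choice.

**Theorem 3.2 (Sharp identifiability).** *Let the ground truth be a model of level $\varepsilon$.*

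*(a) Let $\tilde D$ be any minimal dictionary of level $\varepsilon'$. If $\delta_i>0$ and $\eta_i:=\sinh(\varepsilon+\varepsilon')/\delta_i\le1/2$, then some concept of $\tilde D$ satisfies*
$$\operatorname{err}_i\le\eta_i+\eta_i^3 .$$
*Different components are matched to different concepts.*

*(b) Let $0<r\le1$ and $\varepsilon+r\delta_i\le\varepsilon'$. Then there is a second model of level $\varepsilon'$, with the same encoder, images and magnitudes, all of whose concepts have $\operatorname{err}_i\ge r$. If $r\le1/4$, no concept has error at most $r/3$ for component $i$ under both models.*

Part (a) needs no initialization near the truth, and it applies to component $i$ even if other components are unidentifiable. Part (b) limits every estimator, including one that knows the encoder's weights and the full data distribution.

For $2\varepsilon\le\varepsilon'\le1$ and $\varepsilon'>0$, the worst-case error, capped at $1$, is therefore within absolute factors of $\min(1,\varepsilon'/\delta_i)$. For $\varepsilon=0$ and $0<\delta_i<\infty$, it equals $(1+o(1))\,\varepsilon'/\delta_i$ as $\varepsilon'\to0$. The leading constant is thus optimal too.

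Call component $i$ *identifiable at level $\varepsilon'$* if every minimal dictionary of that level has a concept with $\operatorname{err}_i=0$.

**Corollary 3.1 (Exact identifiability).**

*(a) For $\varepsilon=\varepsilon'=0$, component $i$ is identifiable if and only if no family $(\lambda_{tj})_t$ with $j\ne i$ is proportional to $(\lambda_{ti})_t$.*

*(b) For any $\varepsilon<\varepsilon'$, component $i$ is identifiable if and only if, for every $j\ne i$, neither of these two families is bounded by a constant multiple of the other.*

Part (a) with two probes gives the IMA theorem of Leemann et al. Their NEMR matrix $M\Sigma_a\Sigma_b^{-1}M^{-1}$ is similar to $\Lambda_a\Lambda_b^{-1}$, so NEMR rules out proportional magnitudes.

Their DMA theorem follows by using the single pixels of one image as probes, since then $|S_t|\le1$. This argument only needs the columns of $D$ to be pairwise linearly independent.

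Part (b) places no bound on $\varepsilon$. If the magnitudes vary enough, orthogonality is unnecessary.

Applied image by image, Theorem 3.2 also covers nonlinear encoders and nonlinear post-hoc maps. Call a matrix *$\zeta$-disjoint with scales $s_k>0$* if it equals $\operatorname{diag}(s_k)(R+\Delta)$, where $\|\Delta\|\le\zeta$ and $R$ has disjointly supported unit rows.

**Corollary 3.2 (Nonlinear encoders).** *Let $K=n$, and let $z$ range over a connected open set. Let $f,g,\phi$ be $C^1$, with $h=f\circ g$ and $\phi$ local diffeomorphisms. Suppose that at every $z$, the matrix $J_h^{-1}J_f$ is $\zeta$-disjoint with scales $s_k(z)$, and $J_{\phi\circ f}$ is $\zeta$-disjoint with some scales, where $\zeta\le1/20$. Then there is one permutation $\pi$ such that $y=\phi\circ h$ satisfies, everywhere and for all $i$,*
$$\sum_{j\ne i}(s_j\,\partial_jy_{\pi(i)})^2\le(10\zeta)^2\,(s_i\,\partial_iy_{\pi(i)})^2 .$$

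The case $\zeta=0$ is the encoder counterpart, for scalar factors, of the disjointness theorems of Brady et al. (2023) and Matthes et al. (2025). The corollary tolerates an overlap that does not shrink with $K$.

### 3.4 Concept Discovery via Semidefinite Programming

Finding an explaining dictionary is a nonconvex problem. We search instead for a random matrix that behaves like a random combination of the true concepts. Let $\mathcal T$ be finite and $\rho=e^\varepsilon$. For a random matrix $X$, put
$$\|X\|_{\rm v}^2=\max\{\|\mathbb EX^\top X\|,\|\mathbb EXX^\top\|\}.$$

**Algorithm 1.** The inputs are the $\Sigma_t$, the level $\varepsilon$ and a failure probability $p$.

1. **Unfold.** Compute a basis $\psi=(\psi_1,\dots,\psi_K)$ of the read-outs. This is a linear system for vectors $m_t\in\mathcal V_t$ with $m_t-m_{t'}\perp\mathcal V_t\cap\mathcal V_{t'}$. Let $\Psi_t$ be a matrix that agrees with $\psi$ on $\mathcal V_t$. Replace $\Sigma_t$ by $\Psi_t\Sigma_t\Psi_t^\top$, and put $\bar\Sigma=\sum_t\Sigma_t$.

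2. **Relax.** For a centered Gaussian $K\times K$ matrix $X$, put $X_t=\Sigma_t^{1/2}X(\Sigma_t^{1/2})^+$. Find an $X$ that is *feasible*, meaning that it satisfies the following linear and semidefinite constraints on its covariance:
   - (F1) For all $t$: $X\ker\Sigma_t\subseteq\ker\Sigma_t$, $\|X_t\|_{\rm v}\le\rho$ and $\|X_t-X_t^\top\|_{\rm v}\le2(\rho-1)$.
   - (F2) $\mathbb EX^2=I$.
   - (F3) $\mathbb E[\operatorname{tr}(XZ)X]=\mathbb E[XZX]$ for all matrices $Z$.

3. **Round.** Draw $\lceil8(8K)^{2\rho^4}\log(K/p)\rceil$ samples of $X$. Whenever a sample has a unique, simple eigenvalue of largest modulus, record its spectral projector $Q=\bar m\bar d^\top$. It represents the concept $(\bar m^\top\psi,\ \psi^{-1}(\bar d))$.

4. **Certify.** For each $Q$, solve a semidefinite program to obtain
$$\tau(Q)^2=\rho^2\max_{X\text{ feasible}}\mathbb E\|\bar\Sigma^{1/2}(XQ-QX)\bar\Sigma^{-1/2}\|_F^2 .$$

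5. **Select.** Go through the $Q$ with $\tau(Q)\le1/4$ in increasing order of $\tau$. Return $Q$ unless $\operatorname{tr}(QQ')>1/2$ for some $Q'$ already returned.

**Theorem 3.3 (Certified discovery).** *Choose units for the components such that $\sum_t\Lambda_t=I$.*

*(a) Every returned concept $Q$ satisfies $\operatorname{err}_i\le\tau(Q)$ for some $i$. Different outputs correspond to different components.*

*(b) With probability at least $1-p$, every component with $\delta_i>0$ and*
$$\theta_i:=112\,e^{5\varepsilon}\sinh(\varepsilon)/\delta_i\le1/4$$
*is returned with $\tau(Q)\le\theta_i$.*

For bounded $\varepsilon$, the algorithm solves polynomially many programs of polynomial size and attains the rate of Theorem 3.2. Given the level, it never returns a spurious concept.

## 4 Examples

We work through several settings in which the gap can be evaluated by hand.

### 4.1 Many Concepts in Few Dimensions

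Let any $2s$ columns of $D$ be linearly independent, where $2s\le K$. Let each image activate an independent, uniformly random set of $s$ components, in the setting of Lemma 3.1. Any finite set of such images has a finite level, however far the mechanisms are from orthogonal.

An image contains $i$ but not $j$ with probability $s(K-s)/(K(K-1))\ge s/(2K)$. By a union bound, $(2K/s)\log(K^2/p)$ images separate all ordered pairs with probability at least $1-p$. Corollary 3.1(b) then identifies every concept exactly.

### 4.2 Nested Concepts

Take the wing and the wing bar, with $\Lambda_a=\operatorname{diag}(1,0)$ and $\Lambda_b=I$. The supports cannot distinguish $d_2$ from $d_2+cd_1$. On $\mathcal C$, the ratio $\lambda_2/\lambda_1$ ranges over $(0,1]$. Its mean can approach $1$ while the mean of its reciprocal diverges, so $\delta_1=\delta_2=1$. Gradients therefore separate the two concepts up to an error of order $\varepsilon$.

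### 4.3 Dense Concepts

Let $K=n$, and let all magnitudes lie in $[1,2]$. With two images and $\Lambda_a=I$, some pair satisfies $|\log(\lambda_j/\lambda_i)|\le\kappa:=\log2/(K-1)$ on $\mathcal C$. Testing (1) with the vector $(1,1)/\sqrt2$ gives $\delta_i^2\le\cosh\kappa-1$. Any two-image method thus tolerates only violations of order $1/K$.

Now let the magnitudes be independent and uniform on $\{1,2\}$, so that $\mathbb E[\lambda_j/\lambda_i]=9/8$. By Hoeffding's inequality, with $288\log(K^2/p)$ images all empirical means are at least $17/16$ with probability at least $1-p$. Then $\delta_i\ge1/4$ for all $i$, and a constant level is tolerated.

### 4.4 The Independence Condition

Let $d_1,\dots,d_5\in\mathbb R^3$ be the vertices of a regular pentagon in the plane $x_3=1$, and let five probes activate its sides. Any three columns are independent, and all gaps are infinite.

The extended sides meet in the five tips of a star, with two tips on each line. These tips form another five-column dictionary of finite level, which shares no direction with $D$. Independence of $2s$ columns therefore cannot in general be weakened to $2s-1$.

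## 5 Discussion

**Limitations.** In superposition, inactive concepts must contribute no gradient, as they do behind an inactive ReLU. We do not analyze noise that changes the ranges $\mathcal V_t$. This restriction disappears when $K=n$ and all components are active. Scores are recovered for embeddings in $\mathcal V$. Our two error bounds match up to constants for bounded levels only, although Corollary 3.1(b) holds for all levels. Algorithm 1 needs an upper bound on the level, and we assume exact arithmetic and exact solutions of its programs. We have not run experiments.

**Choosing the probes.** The results suggest which images to collect.

- If each concept can occur without each other one, collect images that show this. Orthogonality is then irrelevant.
- If two concepts are nested or always co-occur, collect images in which their relative strength differs.
- If concepts occupy different regions, use pixel weights. One image may then suffice.

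## 6 Conclusion

**Summary.** Gradient-based concept discovery remains identifiable in sparse superposition and under inexact mechanisms. The magnitude gap determines whether a concept is recovered exactly, approximately or not at all. The resulting rate is attained by semidefinite programming.

**Outlook.** Two questions remain open here. One is stability under perturbations of the ranges $\mathcal V_t$. The other is a sharp theory for active sets of size between $n/2$ and $n$.

## A Additional Related Work

**Origins of the techniques.** Intersecting active subspaces is a standard device in dictionary uniqueness proofs (Aharon et al., 2006). The case of one active source per probe underlies time-frequency masking (Yilmaz and Rickard, 2004). Our read-outs are the global sections of a cellular sheaf (see Hansen and Ghrist, 2019). Matrices that almost commute with a family, or are almost self-adjoint for it, are used by Maehara and Murota (2011) and by Cai and Li (2017). Lemma B.2 is in the spirit of the double-angle bound of Davis and Kahan (1970) and of perturbation arguments for operator algebras (Christensen, 1977). Rounding by conditioning on one large Gaussian coefficient is taken from Ma et al. (2016).

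## B Proofs

### B.1 Violations Add Up (Lemma 3.1)

Put $G=J_h(J_g^\top J_g)^{-1}J_h^\top$, so that $G\approx_{\varepsilon_1+\varepsilon_2}\Lambda''$. Since $J_g^+R_\perp^\top=0$, we have
$$J_fJ_f^\top=D_S(G+R_\perp R_\perp^\top)D_S^\top .$$
The last hypothesis gives $G\preceq G+R_\perp R_\perp^\top\preceq(1+\nu^2)G$. Take the magnitudes $\sqrt{1+\nu^2}\,\Lambda''$ on $S$ and zero elsewhere. $\square$

### B.2 Unfolding Removes Superposition (Theorem 3.1)

Equality of ranges gives $\mathcal V_t=D\mathbb R^{S_t}$. If $Dy=Dy'$ with $y\in\mathbb R^{S_t}$ and $y'\in\mathbb R^{S_{t'}}$, then $y=y'$ by independence on $S_t\cup S_{t'}$. This proves the bijection.

(a) Each function $Dy\mapsto u^\top y$ is thus well defined and linear on every $\mathcal V_t$. It determines $u$, because every $\mathbf 1_k$ lies in $\mathcal Y$. Conversely, given a read-out $m$, put $u_k=m(d_k)$. Linearity on $\mathcal V_t$ gives $m(Dy)=u^\top y$ for all $y\in\mathbb R^{S_t}$.

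(b) Discard the columns of $\tilde D$ that are never active. A remaining column $\tilde d_k$ lies in $\mathcal V_t$ whenever it is active at $t$. Hence $\tilde d_k=Dv_k$ for a unique $v_k\in\mathcal Y$, and $v_k\in\mathbb R^{S_t}$ for every such $t$.

Let $B$ have the columns $v_k$. Then $B\tilde\Lambda_tB^\top$ is supported on $S_t\times S_t$, and
$$DB\tilde\Lambda_tB^\top D^\top\approx_{\varepsilon+\varepsilon'}D\Lambda_tD^\top .$$
Congruence by a left inverse of $D_{S_t}$ gives $B\tilde\Lambda_tB^\top\approx_{\varepsilon+\varepsilon'}\Lambda_t$. Summing over finitely many probes that cover all components shows that $B$ has rank $K$. Both claims follow. $\square$

### B.3 Gap and Selection Lemmas

Fix $i$. For a $K\times K$ matrix $X$, let $a=(X_{ji})_{j\ne i}$ and $b=(X_{ij})_{j\ne i}$. For $\Lambda\in\mathcal C$, put $X_\Lambda=\Lambda^{1/2}X\Lambda^{-1/2}$. Then
$$\|(X_\Lambda-X_\Lambda^\top)\mathbf 1_i\|^2=q_\Lambda(a,b):=\sum_{j\ne i}\Big(a_j\sqrt{\lambda_j/\lambda_i}-b_j\sqrt{\lambda_i/\lambda_j}\Big)^2 .$$

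**Lemma B.1 (Gap lemma).**

*(i) Let $X$ be random or deterministic, and let $\delta_i>0$. If $\|X_\Lambda-X_\Lambda^\top\|_{\rm v}\le c$ for all $\Lambda\in\mathcal C$, then $\mathbb E\|(a,b)\|^2\le c^2/\delta_i^2$.*

*(ii) If $\delta_i<\infty$, there is an entrywise nonnegative unit vector $(a,b)$ with $q_\Lambda(a,b)\le\delta_i^2$ for all $\Lambda\in\mathcal C$.*

**Proof.** The quadratic form $\mathbb E_\mu q_\Lambda$ is block diagonal, with the blocks displayed in (1). Its minimum on the unit sphere is therefore the inner minimum in (1), which we denote by $\delta_i(\mu)^2$. Thus $\delta_i(\mu)^2\,\mathbb E\|(a,b)\|^2\le c^2$ for every $\mu$, which proves (i).

Taking entrywise absolute values does not increase $q_\Lambda$, so we may restrict to nonnegative unit vectors. Parametrize these by the point $(a_j^2,b_j^2)_j$ of a simplex. In these variables $q_\Lambda$ is continuous and convex, because the geometric mean is concave.

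By the minimax theorem (Sion, 1958), minimum and maximum commute for a continuous convex–concave function on a product of compact convex sets. Apply this to $\mathbb E_\mu q_\Lambda$, with $\mu$ supported on a fixed finite subset of $\mathcal C$. We obtain a point at which $q_\Lambda\le\delta_i^2$ throughout that subset. The closed sets $\{q_\Lambda\le\delta_i^2\}$ thus have the finite intersection property, and compactness proves (ii). $\square$

**Lemma B.2 (Selection lemma).** *Let $c_1,\dots,c_K$ be real numbers with sum $1$, and put $c_A=\sum_{k\in A}c_k$. Suppose that $|c_A(1-c_A)|\le\eta^2/2$ for all $A$, where $0\le\eta\le1/2$. Then exactly one $c_k$ exceeds $1/2$, and it satisfies $1/c_k\le1+\eta^2$.*

**Proof.** Let $q\in[0,0.15]$ solve $q(1-q)=\eta^2/2$. Every $c_A$ is within $q$ of $0$ or of $1$. The partial sums run from $0$ to $1$, so some step has $c_k\ge1-2q>q$. Hence $c_k\ge1-q$. For $l\ne k$, we get $c_l=c_{\{k,l\}}-c_k\le2q<1/2$. Finally,
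$$\frac1{1-q}=1+\frac{\eta^2}{2(1-q)^2}\le1+\eta^2.\qquad\square$$

### B.4 Large Gaps Ensure Identifiability (Theorem 3.2a)

Put $\bar\varepsilon=\varepsilon+\varepsilon'$ and take $B$ from Theorem 3.1. For a set $A$ of indices, let $P_A$ be the coordinate projection and define
$$Q=B^{-\top}P_AB^\top,\qquad U=2Q-I .$$
Then $Q^2=Q$ and $U^2=I$.

(1) Let $\Lambda\in\mathcal C$, and let $\tilde\Lambda$ be the same combination of the $\tilde\Lambda_t$. Then $G:=B\tilde\Lambda B^\top\approx_{\bar\varepsilon}\Lambda$. Since $\tilde\Lambda$ is diagonal, $U^\top GU=G$. Hence $U^\top\Lambda U\approx_{2\bar\varepsilon}\Lambda$, which means $H:=U_\Lambda^\top U_\Lambda\approx_{2\bar\varepsilon}I$. Using $U_\Lambda^2=I$,
$$(U_\Lambda-U_\Lambda^\top)^\top(U_\Lambda-U_\Lambda^\top)=H+H^{-1}-2I\preceq4\sinh^2(\bar\varepsilon)\,I .$$
Thus $\|Q_\Lambda-Q_\Lambda^\top\|\le\sinh\bar\varepsilon$. By Lemma B.1(i), the vectors $a,b$ of $Q$ satisfy $\|(a,b)\|\le\eta_i$.

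(2) Put $c_k=(B^{-1})_{ki}B_{ik}$. These numbers sum to $1$, and $Q_{ii}=c_A$. The $(i,i)$ entry of $Q^2=Q$ reads $c_A(1-c_A)=b^\top a$. Hence $|c_A(1-c_A)|\le\eta_i^2/2$ for every $A$. Lemma B.2 gives a unique $k$ with $c_k>1/2$.

(3) For $A=\{k\}$, we have $Q=uv^\top$, where $(u,v)$ are the coordinates of the $k$-th concept. Here $c_k=u_iv_i$, $a=v_iu_{-i}$ and $b=u_iv_{-i}$. Therefore
$$\operatorname{err}_i=\|(a,b)\|/c_k\le\eta_i(1+\eta_i^2).$$
This is less than $1$, so $|u_i|>\|u_{-i}\|$. A concept can satisfy this inequality for only one $i$. $\square$

### B.5 Small Gaps Prevent Identifiability (Theorem 3.2b)

(1) Take $(a,b)$ from Lemma B.1(ii) and scale it to norm $r$. Regard $a$ and $b$ as vectors in $\mathbb R^K$ with zero $i$-th entry. Put
$$Z=a\mathbf 1_i^\top-\mathbf 1_ib^\top,\qquad B=\exp(-Z^\top).$$
For $\Lambda\in\mathcal C$, we have $Z_\Lambda+Z_\Lambda^\top=w\mathbf 1_i^\top+\mathbf 1_iw^\top$, where $w_i=0$ and $\|w\|^2=q_\Lambda(a,b)$. This matrix has norm $\|w\|\le r\delta_i$.

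Along $x(s)=\exp(sZ_\Lambda)x(0)$, it follows that $\big|\frac{d}{ds}\|x\|^2\big|\le r\delta_i\|x\|^2$. Integration over $[0,1]$ gives $\exp(Z)^\top\Lambda\exp(Z)\approx_{r\delta_i}\Lambda$, or equivalently $B\Lambda B^\top\approx_{r\delta_i}\Lambda$. Each $\Lambda_t$ lies in the closure of $\mathcal C$, so
$$B\Lambda_tB^\top\approx_{r\delta_i}\Lambda_t\qquad\text{for all }t .$$

Hence $\tilde D=DB$ explains the probes at level $\varepsilon'$ with the same magnitudes. Equality of ranges gives $B\mathbb R^{S_t}=\mathbb R^{S_t}$, so the independence condition is preserved and we obtain a model. The components $\tilde z=B^{-1}z$ and the generator $\tilde g(\tilde z)=g(B\tilde z)$ produce the same images as before, and the encoder is unchanged.

(2) Put $\omega^2=a^\top b\in[0,r^2/2]$ and $\kappa=\sin(\omega)/\omega$, with $\kappa=1$ at $\omega=0$. From $Z\mathbf 1_i=a$, $Za=-\omega^2\mathbf 1_i$ and the analogous identities for $Z^\top$, we obtain
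$$\exp(\pm Z)\mathbf 1_i=\cos(\omega)\mathbf 1_i\pm\kappa a,\qquad\exp(\mp Z^\top)\mathbf 1_i=\cos(\omega)\mathbf 1_i\pm\kappa b .\tag{2}$$
The $k$-th concept of $\tilde D$ has $u=\exp(Z)\mathbf 1_k$ and $v=\exp(-Z^\top)\mathbf 1_k$. For $k=i$, (2) gives $\operatorname{err}_i=r\kappa/\cos\omega\ge r$. For $k\ne i$, it gives $|u_iv_i|=\kappa^2a_kb_k\le1/2$. If $u_iv_i\neq0$, then
$$1=u^\top v\le|u_iv_i|\,(1+\operatorname{err}_i^2/2).$$
So $\operatorname{err}_i\ge\sqrt2>r$ for every $k\ne i$.

(3) Let $r\le1/4$, and let a concept have error at most $r/3$ under the second model. Up to scale, its coordinates in that model are $\mathbf 1_i+\alpha$ and $\mathbf 1_i+\beta$ with $\|(\alpha,\beta)\|\le r/3$. Its coordinates in the first model are then, up to scale,
$$u=\exp(Z)(\mathbf 1_i+\alpha),\qquad v=\exp(-Z^\top)(\mathbf 1_i+\beta).$$
We have $\|\exp(\pm Z)\|\le e^{1/4}<1.29$ and $\kappa\ge0.99$. By (2), $\|(u_{-i},v_{-i})\|\ge0.99r-0.43r$ and $|u_i|,|v_i|\le1.11$. The error under the first model is therefore at least $r/2$. $\square$

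### B.6 Consequences (Corollaries 3.1 and 3.2)

**Proof of Corollary 3.1.** By Theorem 3.2, identifiability is equivalent to $\delta_i>0$ in case (a) and to $\delta_i=\infty$ in case (b). A homogeneous linear equation or weak inequality between two magnitudes holds for all $\Lambda_t$ exactly when it holds on $\mathcal C$.

If some ratio $\lambda_j/\lambda_i$ is constant on $\mathcal C$, its block in (1) is always singular, so $\delta_i=0$. Otherwise, choose one finitely supported $\mu$ under which none of these $K-1$ ratios is constant. By Cauchy–Schwarz, all blocks are then positive definite. This proves (a).

The smallest eigenvalue of a block lies between $m-1$ and $m$, where $m$ is its smaller diagonal entry. So $\delta_i<\infty$ if some ratio or its reciprocal is bounded. If all $2(K-1)$ of them are unbounded, a uniform distribution on $2(K-1)$ suitable points makes all diagonal entries arbitrarily large. This proves (b). $\square$

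**Proof of Corollary 3.2.** Fix $z$, and use all probes $(g(z),W)$ with $I\preceq W\preceq4I$. Put $D=J_h\operatorname{diag}(s_k)$, so that $J_f=D(R+\Delta)$. For every $w$,
$$\|W^{1/2}\Delta^\top w\|\le2\zeta\|w\|\le2\zeta\|W^{1/2}R^\top w\| .$$
Thus $D$ is a model of level $\varepsilon=-2\log(1-2\zeta)$ with magnitudes $RWR^\top$. In the same way, $J_\phi^{-1}$ explains the probes at level $\varepsilon$.

Give weight $4$ to the support of row $i$ of $R$ and weight $1$ to all other pixels, and then exchange the two weights. Averaging over these two probes in (1) gives $\delta_i^2\ge17/8-1=9/8$. By convexity, $\sinh(2\varepsilon)\le8.7\zeta$ on $[0,1/20]$. Hence $\eta_i\le8.3\zeta<1/2$ and $\eta_i+\eta_i^3\le10\zeta$.

Since $B^{-1}=J_y\operatorname{diag}(s_k)$, Theorem 3.2(a) gives the claim at $z$. By App. B.4, $\pi(i)$ is the unique $k$ with $(J_y)_{ki}(J_y^{-1})_{ik}>1/2$. These quantities are continuous in $z$, so $\pi$ is locally constant and hence constant. $\square$

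### B.7 Correctness of the Algorithm (Theorem 3.3)

By Theorem 3.1, $\psi(Dy)=\bar Dy$ on $\mathcal Y$ for an invertible $K\times K$ matrix $\bar D$. After unfolding, we therefore have $\Sigma_t\approx_\varepsilon\bar D\Lambda_t\bar D^\top$. Write $\hat X=\bar D^\top X\bar D^{-\top}$. Conditions (F2) and (F3) are invariant under this similarity. The kernel condition in (F1) says that $\hat X^\top$ preserves every $\mathbb R^{S_t}$.

A recorded projector has the form $\hat Q=uv^\top$ with $u^\top v=1$. Its transpose is a polynomial in $\hat X^\top$ and is nonzero on some $\mathbb R^{S_t}$, so $v\in\mathcal Y$. Thus $Q$ represents a concept with coordinates $(u,v)$.

The norm $\|\cdot\|_{\rm v}$ satisfies $\|CYC'\|_{\rm v}\le\|C\|\|Y\|_{\rm v}\|C'\|$ for deterministic $C,C'$. If $H\succ0$ and $H^2\approx_\varepsilon I$, then $\|H^{\pm1}\|\le\sqrt\rho$ and $\|H^{\pm1}-I\|\le\sqrt\rho-1$. Writing $HYH^{-1}-Y=(H-I)YH^{-1}+Y(H^{-1}-I)$, we obtain
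$$\|HYH^{-1}\|_{\rm v}\le\rho\|Y\|_{\rm v},\qquad\|HYH^{-1}-Y\|_{\rm v}\le(\rho-1)\|Y\|_{\rm v}.\tag{3}$$
The same bounds hold with $H^{-1}$ in place of $H$.

**(1) The program is feasible.** Let $\hat X^*=\operatorname{diag}(\gamma)$ with a standard Gaussian vector $\gamma$. The kernel condition and (F2) are immediate. Both sides of (F3) for $\hat X^*$ equal the diagonal part of $Z$.

Let $F$ have the columns $\lambda_{tk}^{-1/2}\Sigma_t^{1/2}\bar D^{-\top}\mathbf 1_k$ for $k\in S_t$. Then $F^\top F\approx_\varepsilon I$, the range of $F$ is that of $\Sigma_t$, and $X_t^*F=F\operatorname{diag}(\gamma_{S_t})$. Moreover, $X_t^*$ vanishes on $\ker\Sigma_t$. With the polar decomposition $F=OH$, this gives
$$X_t^*=OH\operatorname{diag}(\gamma_{S_t})H^{-1}O^\top .$$
The norm bounds in (F1) now follow from (3).

**(2) Feasible matrices almost decouple component $i$.** Let $X$ be feasible, $\Lambda=\sum_tw_t\Lambda_t\in\mathcal C$ and $\Sigma=\sum_tw_t\Sigma_t$. Put $C_t=\sqrt{w_t}\,\Sigma_t^{1/2}\Sigma^{-1/2}$. Then $\sum_tC_t^\top C_t=I$, and the kernel condition gives
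$$Y:=\Sigma^{1/2}X\Sigma^{-1/2}=\sum_tC_t^\top X_tC_t .$$
So $Y$ is an isometric compression of the block diagonal matrix with blocks $X_t$. It follows that $\|Y\|_{\rm v}\le\rho$ and $\|Y-Y^\top\|_{\rm v}\le2(\rho-1)$.

Let $OH$ now be the polar decomposition of $\Sigma^{1/2}\bar D^{-\top}\Lambda^{-1/2}$. Then $H^2\approx_\varepsilon I$ and $\hat X_\Lambda=H^{-1}O^\top YOH$. By (3),
$$\|\hat X_\Lambda\|_{\rm v}\le\rho^2,\qquad\|\hat X_\Lambda-\hat X_\Lambda^\top\|_{\rm v}\le2(\rho-1)+2\rho(\rho-1)=2(\rho^2-1).$$

Fix $i$ as in part (b) of the theorem, and put $\eta=2(\rho^2-1)/\delta_i$. Then $\theta_i=28\rho^4\eta$, so $\eta\le0.01$. Order index $i$ first. Lemma B.1(i) and the choice $\Lambda=I$ give
$$\hat X=\begin{pmatrix}\xi&b^\top\\a&N\end{pmatrix},\qquad\mathbb E\|(a,b)\|^2\le\eta^2,\qquad\|\hat X\|_{\rm v}\le\rho^2 .\tag{4}$$

**(3) Rounding finds component $i$.** By (F2), $\sigma^2:=\mathbb E\xi^2=1-\mathbb Eb^\top a$ is within $\eta^2/2$ of $1$. By (F3) with $Z=\mathbf 1_i\mathbf 1_i^\top$, we have $\mathbb E[\xi N]=\mathbb E[ab^\top]$, which has norm at most $\eta^2/2$.

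Gaussian regression gives $(a,b,N)=\xi(\bar a,\bar b,\bar N)+(a',b',N')$, with the remainder independent of $\xi$. The terms satisfy
$$\|(\bar a,\bar b)\|\le\frac\eta\sigma,\qquad\|\bar N\|\le\frac{\eta^2}{2\sigma^2},\qquad\mathbb E\|(a',b')\|^2\le\eta^2,\qquad\|N'\|_{\rm v}\le\rho^2 .$$

A centered Gaussian $k\times k$ matrix $G$ obeys $\Pr(\|G\|\ge w)\le2k\exp(-w^2/(2\|G\|_{\rm v}^2))$ (Tropp, 2012, Theorem 1.5). Take $w=\rho^2\sqrt{2\log(8K)}$. Together with Markov's inequality, this shows that $\|N'\|\le w$ and $\|(a',b')\|\le2\eta$ hold jointly with probability at least $1/2$.

Put $y=5w/(4\sigma)\ge2.9$. The standard Gaussian tail estimate gives
$$\Pr(\xi\ge5w/4)\ge\frac{y\,e^{-y^2/2}}{\sqrt{2\pi}\,(1+y^2)}\ge\tfrac14e^{-0.6y^2}\ge\tfrac14(8K)^{-2\rho^4}.$$
By independence, all three events occur with probability at least $\frac18(8K)^{-2\rho^4}$. In that case $\|(a,b)\|/\xi\le2\eta\le0.02$ and $\|N\|/\xi\le0.81$.

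Deform $\operatorname{diag}(1,N/\xi)$ linearly into $\hat X/\xi$. The perturbation has norm at most $0.02$, so all eigenvalues stay in the disjoint discs $|\kappa-1|\le0.02$ and $|\kappa|\le0.83$. By continuity, the first disc contains exactly one eigenvalue $\kappa$. It is simple, real and dominant.

Its right and left eigenvectors are $(1,\alpha)$ and $(1,\beta)$, where
$$\alpha=(\kappa\xi I-N)^{-1}a,\qquad\beta=(\kappa\xi I-N^\top)^{-1}b .$$
Hence the recorded concept has $\operatorname{err}_i\le2\eta/0.17\le12\eta$. By the number of samples and a union bound, such a concept is recorded for every $i$ in part (b) with probability at least $1-p$.

**(4) Certificates are valid.** Let $\hat\tau(Q)^2$ be the maximum of $\mathbb E\|\hat X\hat Q-\hat Q\hat X\|_F^2$ over feasible $X$. The matrix $\bar\Sigma^{1/2}\bar D^{-\top}$ has condition number at most $\rho$, so $\hat\tau\le\tau\le\rho^2\hat\tau$.

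Suppose that $\tau\le1/4$. Testing with $X^*$ gives $o^2:=\sum_{j\ne k}u_j^2v_k^2\le\tau^2/2$. With $c_k=u_kv_k$, every set $A$ satisfies
$$|c_A(1-c_A)|\le\big(\|u_A\|\|v_{A^c}\|\big)\big(\|u_{A^c}\|\|v_A\|\big)\le o^2/2 .$$
Lemma B.2 yields an index $k$ with $\operatorname{err}_k\le o/c_k\le o(1+o^2)\le\tau$.

**(5) Good concepts have small certificates.** For the concept found in step (3), we have $\hat Q=(1,\alpha)(1,\beta)^\top/(1+\alpha^\top\beta)$ with $\ell:=\|(\alpha,\beta)\|\le12\eta<1/4$. Put $P=\mathbf 1_i\mathbf 1_i^\top$. Then
$$\|\hat Q-P\|_F\le\frac{(\ell^2+\ell^4/2)^{1/2}}{1-\ell^2/2}\le1.1\,\ell .$$
By (4), every feasible $X$ has $\mathbb E\|\hat XP-P\hat X\|_F^2\le\eta^2$. Also, $\mathbb E\|\hat XZ-Z\hat X\|_F^2\le4\rho^4\|Z\|_F^2$ for every deterministic $Z$. Therefore $\hat\tau\le\eta+26.4\rho^2\eta$, and $\tau\le28\rho^4\eta=\theta_i$.

**(6) Selection keeps one concept per component.** By step (4), each candidate with $\tau\le1/4$ has error at most $1/4$ for exactly one component. Scale the corresponding entries of $u$ and $v$ to $1$. For two such candidates,
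$$\operatorname{tr}(QQ')=\frac{(v^\top u')(v'^\top u)}{(v^\top u)(v'^\top u')} .$$
If they belong to the same component, all four factors lie in $[15/16,17/16]$, and the trace exceeds $1/2$. Otherwise, both factors in the numerator have modulus at most $9/16$, and the trace is at most $(9/15)^2<1/2$.

The algorithm thus returns exactly one candidate for each represented component, namely one with the smallest certificate. Part (a) follows from step (4), and part (b) from steps (3) and (5). $\square$
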